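\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\def\Pr{{\mathbf P}}

\title{\LARGE \bf A Short Proof of the Equilibrium in the Social Identity Model of (Mis)information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbar and Langbort model news consumption as a Stackelberg game in which a sender maximizes the accuracy of a binary message while keeping the trust of receivers from two identity groups. Their main result gives the sender's optimal strategy in closed form, assuming a uniform source and receivers who weigh out-group status at least as heavily as in-group status. We give a short, self-contained proof under the same assumptions. If some receiver rejects the truth, that receiver's trust constraint bounds the objective in one line, and the other receiver either accepts the strategy attaining the bound or leaves the sender only one feasible strategy. The argument gives the closed form and its uniqueness together, including all ties and degenerate parameter values.
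\end{abstract}

\section{INTRODUCTION}

According to Social Identity Theory \cite{Tajfel79}, people judge the standing of their own group by comparing it with that of others. Akerlof and Kranton \cite{Akerlof00} and Shayo \cite{Shayo09} brought identity into models of economic choice. Hebbar and Langbort \cite{HL22} brought it into a model of news, where a reader dislikes believing ill of the in-group or well of the out-group. An accurate report may then be rejected, and a sender who wants to be trusted by everyone may have to distort it.

Their game belongs to the literature on strategic information transmission \cite{Sobel82}, with a sender who commits as in Bayesian persuasion \cite{Kamenica11}. The main result of \cite{HL22} (Proposition 3.2 and Corollary 3.3 there) determines the equilibrium when the source is uniform and out-group concerns are at least as strong as in-group concerns. Bad news is always reported truthfully, and good news is reported with explicit probabilities.

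The only earlier proof we know of is the one in \cite{HL22}. It bounds the optimal value from below and proves an exchange lemma by perturbing an optimizer. It then argues by contradiction, in two parameter regimes, that two of the four variables equal one. A linear program in the other two variables remains to be solved, and its solution is listed in six cases.

Our proof replaces all of these steps by two short chains of inequalities, (\ref{eq:bound}) and (\ref{eq:squeeze}) below. The idea is to write the trust constraints in terms of how often good news is \emph{announced} about each group, whether truthfully or not. A receiver who rejects the truth caps the ratio of these two frequencies, and this cap already bounds the sender's objective sharply.

The model, the closed form, and the observation that only one of the two messages constrains the sender are due to \cite{HL22}. Adding a multiple of a constraint to the objective is ordinary weak duality, which Dughmi et al.\ \cite{Dughmi19} apply systematically to persuasion. Our contribution is the choice of inequality and the resulting proof. No result from these works is used without being proved here.

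Section \ref{sec:model} recalls the model, and Section \ref{sec:game} states the equilibrium theorem. Sections \ref{sec:results} and \ref{sec:exploit} recover the comparative statics of \cite{HL22}, with one sign corrected, and its estimation guarantee. All proofs are in the Appendix.

\section{The Model} \label{sec:model}

A source has a state $X\in\{0,1\}$ and a type $\theta\in\{A,B\}$, and the four pairs $(X,\theta)$ are equally likely. In the running example of \cite{HL22}, the source is a politician of party $\theta$, and $X=1$ means that the politician is corrupt. The sender observes $(X,\theta)$ and emits a message $Y\in\{a,b\}$. An \emph{encoding} consists of the four probabilities
\begin{align*}
m_\theta&=\Pr(Y=a\mid X=1,\theta),\\
n_\theta&=\Pr(Y=b\mid X=0,\theta).
\end{align*}
A receiver knows the encoding, observes $Y$, and forms an estimate $\hat X\in\{0,1\}$. There is one receiver of each type. Throughout, $i$ denotes one of the types $A,B$ and $j$ denotes the other.

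\subsection{Receiver Utility}
Receiver $i$ has parameters $\lambda_a^i,\lambda_s^i,\Delta_I^i,\Delta_O^i\geq0$ and utility
\begin{equation} \label{eq:utility}
\lambda_a^i\,\mathbf 1_{\{\hat X=X\}}
-\lambda_s^i\big(\Delta_I^i\,\mathbf 1_{\{\hat X=1,\,\theta=i\}}
+\Delta_O^i\,\mathbf 1_{\{\hat X=0,\,\theta=j\}}\big).
\end{equation}
The first term rewards accuracy. The second is the loss of status from condemning a member of the in-group or clearing a member of the out-group. We abbreviate
\[
\alpha_i=\lambda_a^i+\lambda_s^i\Delta_I^i\geq0,\qquad
\beta_i=\lambda_s^i\Delta_O^i-\lambda_a^i .
\]

\subsection{Sender Utility}
A receiver \emph{believes} an encoding if decoding $a$ as $1$ and $b$ as $0$ is a best response to it. As in \cite{HL22}, ties are resolved in favor of belief. The sender earns $\Pr(\hat X=X)$ if both receivers believe, and zero otherwise.

\section{The Game Over the Channel} \label{sec:game}

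The sender commits to an encoding, and the receivers then best respond.

\subsection{Receiver Optimal Strategy}
The frequency of good news about group $\theta$ is measured by
\[
u_\theta\triangleq n_\theta+(1-m_\theta)=4\,\Pr(Y=b,\ \theta)\geq0 .
\]
Define
\begin{equation} \label{eq:g}
g_i\triangleq\alpha_iu_i-\beta_iu_j-2\lambda_a^i(2-m_A-m_B).
\end{equation}

\begin{lem} \label{lem:belief}
Receiver $i$ believes an encoding if and only if $g_i\geq0$ and $g_i\geq2\lambda_s^i(\Delta_I^i-\Delta_O^i)$.
\end{lem}

These are the constraints for the messages $b$ and $a$ found in \cite{HL22}, written in our notation.

\subsection{Sender Optimal Strategy}
Call an encoding \emph{feasible} if both receivers believe it. For such an encoding, $\Pr(\hat X=X)=Q/4$, where
\[
Q\triangleq m_A+m_B+n_A+n_B
\]
is the \emph{quality of information}. The sender's problem is
\begin{equation} \label{eq:LP}
\text{maximize } Q \text{ over all feasible encodings.}
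\end{equation}

\subsection{Equilibrium in the Restricted Game}
From now on we impose the hypothesis of \cite{HL22}.

\begin{assum} \label{ass}
$\Delta_O^i\geq\Delta_I^i$ for both $i\in\{A,B\}$.
\end{assum}

\begin{thm} \label{thm:main}
Under Assumption \ref{ass}, problem (\ref{eq:LP}) has a unique optimizer. It has $m_A^*=m_B^*=1$, and $(n_A^*,n_B^*)$ is the unique solution of
\begin{equation} \label{eq:smallLP}
\begin{split}
&\max_{n_A,n_B\in[0,1]}\ n_A+n_B\\
&\ \text{s.t.}\quad \beta_An_B\leq\alpha_An_A,\quad \beta_Bn_A\leq\alpha_Bn_B .
\end{split}
\end{equation}
Explicitly:
\begin{enumerate}
\item[(i)] If $\beta_A\leq\alpha_A$ and $\beta_B\leq\alpha_B$, then $n_A^*=n_B^*=1$.
\end{enumerate}
Otherwise, choose $i$ with $\beta_i>\alpha_i$ and put $k=\alpha_i/\beta_i\in[0,1)$.
\begin{enumerate}
\item[(ii)] If $\beta_j\leq k\alpha_j$, then $n_i^*=1$ and $n_j^*=k$.
\item[(iii)] If $\beta_j>k\alpha_j$, then $n_A^*=n_B^*=0$, and no other encoding is feasible.
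\end{enumerate}
\end{thm}

In case (i), both receivers accept the truth. In case (ii), receiver $i$ does not, and the sender suppresses just enough good news about group $j$ to keep that receiver's trust. In case (iii), the two receivers' demands are incompatible, and the sender always reports $a$.

The solution is expressed in \cite{HL22} through the augmented identity parameters $k_A=\alpha_A/\beta_A$ and $k_B=\beta_B/\alpha_B$.

\begin{cor} \label{cor:table}
Under Assumption \ref{ass}, if $k_A$ and $k_B$ are defined, then $(n_A^*,n_B^*)$ equals
\[
\begin{cases}
(0,0) & 0\leq k_A<k_B,\\
(1,k_A) & 0\leq k_A<1,\ k_B\leq k_A,\\
(1/k_B,1) & k_B>1,\ k_A\notin[0,k_B),\\
(1,1) & \text{otherwise.}
\end{cases}
\]
\end{cor}

This contains all six rows of \cite[Corollary 3.3]{HL22}, together with the boundaries between them. (The row $1>k_A>k_B$ there is to be read with $k_A\geq0$, since an earlier row covers two negative values.)

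The proof of Theorem \ref{thm:main} also covers a parameter range that the original argument does not treat. The exchange step in \cite{HL22} uses the ratio $(\lambda_s^A\Delta_O^A-\lambda_a^A)/(\lambda_s^A\Delta_I^A-\lambda_a^A)$ as a number greater than one. That ratio is negative when $\lambda_s^A\Delta_I^A<\lambda_a^A<\lambda_s^A\Delta_O^A$. We need no such sign condition.

\section{Analytical Results} \label{sec:results}

Since $m_A^*=m_B^*=1$, the negative state is always reported truthfully, which is \cite[Corollary 4.1]{HL22}. The optimal value $Q^*$ depends on the receivers as follows.

\begin{cor} \label{cor:mono}
On the parameter range of Assumption \ref{ass}, $Q^*$ is nondecreasing in each $\lambda_a^i$ and $\Delta_I^i$, and nonincreasing in each $\lambda_s^i$ and $\Delta_O^i$.
\end{cor}

The statements about $\lambda_a^i$ and $\lambda_s^i$ are the first two items of \cite[Claim 4.2]{HL22}, read as weak monotonicity. The third item says that $Q^*$ increases with $\Delta_O^i-\Delta_I^i$. When either parameter is varied alone, the direction is the opposite one.

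\begin{exmp}
Set every parameter other than $\Delta_O^A$ to $1$, so that $\alpha_A=\alpha_B=2$, $\beta_B=0$ and $\beta_A=\Delta_O^A-1$. For $\Delta_O^A=3$, case (i) gives $Q^*=4$. For $\Delta_O^A=5$, case (ii) gives $Q^*=7/2$.
\end{exmp}

\section{Exploiting the Model} \label{sec:exploit}

For completeness we include the bisection guarantee of \cite[Theorem 5.1]{HL22}, whose proof is the standard one. A \emph{query} at $\eta>0$ asks a receiver whether they believe the encoding with
\[
m_A=m_B=1,\quad n_A=\min\{1,1/\eta\},\quad n_B=\min\{1,\eta\}.
\]
Replies are noiseless. Given $M>1$, the search starts from the interval $[0,M]$. It queries first at $\eta=1$ and afterwards at the current midpoint, each time keeping the closed subinterval indicated by the reply.

\begin{thm} \label{thm:bisect}
Suppose that Assumption \ref{ass} holds and that the parameter sought, $k_A$ or $k_B$, is defined and lies in $[0,M]$. Let $0<\delta<M$ and $N=\lceil\log_2(M/\delta)\rceil$. After $N$ or more queries, the midpoint differs from the parameter by less than $\delta$. After $N+1$ queries, the interval itself is shorter than $\delta$.
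\end{thm}

\section{CONCLUSIONS AND FUTURE WORKS}

Under Assumption \ref{ass}, the equilibrium of \cite{HL22} follows from a single bound on how much good news a receiver will accept about the out-group, relative to the in-group. The assumption serves only to make the constraint for message $a$ redundant. When the two receivers order $\Delta_O^i$ and $\Delta_I^i$ in opposite ways, one constraint for each message survives. We have not treated that case, or non-uniform sources.

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:belief}}
The table lists receiver $i$'s gain from estimating $0$ rather than $1$, read off from (\ref{eq:utility}), and the probability of message $b$.
\[
\begin{array}{c|c|c}
(X,\theta) & \text{gain} & \Pr(Y=b\mid X,\theta)\\ \hline
(0,i) & \alpha_i & n_i\\
(0,j) & -\beta_i & n_j\\
(1,i) & \alpha_i-2\lambda_a^i & 1-m_i\\
(1,j) & -\beta_i-2\lambda_a^i & 1-m_j
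\end{array}
\]
Multiplying the last two columns and summing shows that the gain has expectation $g_i/4$ on the event $\{Y=b\}$. The four gains sum to $2\lambda_s^i(\Delta_I^i-\Delta_O^i)$, so on $\{Y=a\}$ the expectation is $\big(2\lambda_s^i(\Delta_I^i-\Delta_O^i)-g_i\big)/4$. Belief means that the first expectation is nonnegative and the second is nonpositive. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:belief} and Assumption \ref{ass}, feasibility means $g_A,g_B\geq0$. So by (\ref{eq:g}), every feasible encoding satisfies
\begin{equation} \label{eq:key}
\beta_Au_B\leq\alpha_Au_A,\qquad \beta_Bu_A\leq\alpha_Bu_B .
\end{equation}
When $m_A=m_B=1$, we have $u_\theta=n_\theta$, and (\ref{eq:key}) is also sufficient for feasibility. Hence the encoding named in each of (i)--(iii) is feasible in that case.

In case (i), it is the only encoding with the largest possible value $Q=4$. In the other two cases, (\ref{eq:key}) gives $u_j\leq ku_i$ for every feasible encoding.

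In case (ii), it follows that
\begin{equation} \label{eq:bound}
\begin{split}
Q&\leq Q+ku_i-u_j\\
&=(1-k)m_i+(1+k)n_i+2m_j+k-1\\
&\leq 3+k .
\end{split}
\end{equation}
The three coefficients are positive, so $Q=3+k$ holds exactly when $m_i=n_i=m_j=1$ and $n_j=k$.

In case (iii), it follows that
\begin{equation} \label{eq:squeeze}
\beta_ju_i\leq\alpha_ju_j\leq k\alpha_ju_i .
\end{equation}
Since $\beta_j>k\alpha_j$, this forces $u_i=0$, and then $u_j=0$. That is, $m_A=m_B=1$ and $n_A=n_B=0$.

Thus the optimizer is unique and has $m_A=m_B=1$. With these two values fixed, problem (\ref{eq:LP}) is (\ref{eq:smallLP}). \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:table}}
Here $\beta_A\neq0$ and $\alpha_B>0$. If $\beta_A<0$, then $\alpha_A\geq\lambda_a^A>0$. Hence $k_A\geq0$ exactly when $\beta_A>0$.

We may therefore choose $i=A$ in Theorem \ref{thm:main} exactly when $0\leq k_A<1$. Then $k=k_A$, and the condition in (ii) reads $k_B\leq k_A$. We may choose $i=B$ exactly when $k_B>1$. Then $k=1/k_B$, and the condition in (ii) reads $\beta_Ak_B\leq\alpha_A$, that is, $k_A\notin[0,k_B)$. So case (iii) occurs exactly when $0\leq k_A<k_B$, and all remaining values fall under (i). \hfill$\blacksquare$

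\subsection{Proof of Corollary \ref{cor:mono}}
By Theorem \ref{thm:main}, $Q^*-2$ is the value of (\ref{eq:smallLP}), whose constraints can be written as
\[
\lambda_s^i(\Delta_O^in_j-\Delta_I^in_i)\leq\lambda_a^i(n_A+n_B).
\]
The right side is nonnegative. A point satisfying this inequality therefore still satisfies it after $\lambda_a^i$ or $\Delta_I^i$ is raised, or after $\lambda_s^i$ or $\Delta_O^i$ is lowered. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bisect}}
A query has $u_A=n_A>0$ and $u_B/u_A=\eta$. If $k_A\geq0$, then $\beta_A>0$ as above, so receiver $A$ believes exactly when $\eta\leq k_A$. If $k_B$ is defined, receiver $B$ believes exactly when $\eta\geq k_B$. The interval thus always contains the parameter sought. The first query leaves it shorter than $M$, and each later query halves it. After $t\geq1$ queries, its length is below $2^{1-t}M$, and the error of its midpoint is below $2^{-t}M$. Both claims follow from $2^{-N}M\leq\delta$. \hfill$\blacksquare$

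\begin{thebibliography}{9}

\bibitem{Tajfel79}
H. Tajfel and J. C. Turner, ``An integrative theory of intergroup conflict,'' in W. G. Austin and S. Worchel (Eds.), \textit{The Social Psychology of Intergroup Relations}, Brooks/Cole, 1979, pp. 33--47.

\bibitem{Akerlof00}
G. A. Akerlof and R. E. Kranton, ``Economics and identity,'' \textit{Quarterly Journal of Economics}, vol. 115, no. 3, 2000, pp. 715--753.

\bibitem{Shayo09}
M. Shayo, ``A model of social identity with an application to political economy: Nation, class, and redistribution,'' \textit{American Political Science Review}, vol. 103, no. 2, 2009, pp. 147--174.

\bibitem{HL22}
V. Hebbar and C. Langbort, ``On the role of social identity in the market for (mis)information,'' arXiv:2203.16660, 2022.

\bibitem{Sobel82}
V. P. Crawford and J. Sobel, ``Strategic information transmission,'' \textit{Econometrica}, vol. 50, no. 6, 1982, pp. 1431--1451.

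\bibitem{Kamenica11}
E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \textit{American Economic Review}, vol. 101, no. 6, 2011, pp. 2590--2615.

\bibitem{Dughmi19}
S. Dughmi, R. Niazadeh, A. Psomas and S. M. Weinberg, ``Persuasion and incentives through the lens of duality,'' arXiv:1909.10584, 2019.

\end{thebibliography}
\end{document}
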